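# THE LIE ALGEBRA OF KIRCHHOFF CIRCULATIONS ON A 2-CONNECTED GRAPH: FULL ROTATION GROUPS, HYPERELLIPTIC OBSTRUCTIONS, AND A Spin(7) EXCEPTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $G$ be a finite simple 2-connected graph with a strictly positive probability measure $\pi$. Each circulation on $G$ generates rotations of $L^2(\pi)$ that fix the vorticity-immune functions and preserve their orthogonal complement $W$. Which rotations of $W$ can be reached by switching between circulations?

We prove that all of $SO(W)$ is reached, for every $\pi$, exactly when $G$ avoids four obstructions: cycles of length at least five, bipartite hyperelliptic graphs other than $K_{2,k}$, an explicit family of even cycles with duplicated vertices, and one graph on nine vertices. That graph is the theta graph with paths of lengths $3,3,4$. It generates $\mathrm{Spin}(7)$ for an explicit three-parameter family of measures, and $SO(8)$ otherwise. On every 2-connected graph other than a cycle, a generic measure gives $SO(W)$. As an application, on non-bipartite 2-connected graphs other than cycles, time-periodic vorticity of unbounded strength collapses the worst-case asymptotic variance. Steady vorticity does so only on factor-critical graphs.

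2020 *Mathematics Subject Classification.* Primary 05C50, 17B20; Secondary 60J27, 93B05.

*Key words and phrases.* Kirchhoff circulation, non-reversible Markov chains, controllability, hyperelliptic graphs, theta graphs, Spin(7).

## 1. Introduction

Adding vorticity is a standard way to accelerate a reversible Markov chain without changing its stationary law [4, 14]. Let $G=(V,E)$ be a finite simple 2-connected graph on $n$ vertices, let $\pi$ be a strictly positive probability measure on $V$, and put $D_\pi=\operatorname{diag}(\pi)$. The perturbations in question are the operators $D_\pi^{-1}J$ with $J$ in the circulation space

$$\mathcal Z_1(G)=\{J\in\mathbb R^{V\times V}: J^\top=-J,\ \operatorname{supp}J\subseteq E,\ J\mathbf 1=0\}.$$

Eriksson [6] studied them one at a time. By [6, Theorem 3.1], their common kernel $\mathcal I(G)$ consists of the constants if $G$ is non-bipartite, and of the functions constant on both color classes if $G$ is bipartite. By [6, Theorem 4.2], a single circulation of growing strength can drive the worst-case asymptotic variance to zero if and only if $G$ is factor-critical.

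These operators are skew-adjoint on $L^2(\pi)$ and in general do not commute. Switching between them produces a connected group of rotations of $W:=\mathcal I(G)^\perp$, with Lie algebra

$$\mathfrak g=\mathfrak g(G,\pi):=\operatorname{Lie}\{D_\pi^{-1}J:J\in\mathcal Z_1(G)\}\subseteq\mathfrak{so}(W). \tag{1}$$

This suggests two questions.

1. *Hidden conservation laws:* Is the immune subspace all that circulations preserve? That is, when is $\mathfrak g=\mathfrak{so}(W)$?
2. *Unsteady vorticity:* Does the matching obstruction of [6] survive when the circulation depends on time?

Three kinds of graph enter the answer.

- The *theta graph* $\Theta(\ell_1,\ell_2,\ell_3)$ consists of two vertices joined by three internally disjoint *branch paths* of the given lengths.
- A graph is *hyperelliptic* if it has an involutive automorphism that maps every cycle to itself with reversed orientation. For 2-connected graphs other than cycles this is the notion of Baker and Norine [2], whose equivalent conditions include that the quotient be a tree. Theta graphs and ladders are examples.
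- A *necklace* is built from an even cycle $C$ of length $\ell\ge6$ and a non-empty set $Z$ of pairwise non-adjacent vertices of $C$. For each $c\in Z$, one adds one or more new vertices, each joined to the two neighbors of $c$. The *gaps* are the lengths of the arcs into which $Z$ cuts $C$. The necklace is *resonant* if all gaps are at least $3$, and either some gap is at least $5$ or $|Z|\equiv\ell/2\pmod 2$.

**Overview of Main Results.**

- **Classification (Theorem 6.1).** We have $\mathfrak g=\mathfrak{so}(W)$ for every $\pi$ if and only if $G$ is none of the following: a cycle of length at least five, a bipartite hyperelliptic graph other than $K_{2,k}$, a resonant necklace, or $\Theta(3,3,4)$. If $G$ is not a cycle, equality holds for generic $\pi$.
- **The Spin(7) Exception (Theorem 5.1).** On $\Theta(3,3,4)$ the algebra is $\mathfrak{spin}(7)$ for the measures in (9), and $\mathfrak{so}(8)$ otherwise. This determines $\mathfrak g$ for every non-bipartite 2-connected graph and every $\pi$.
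- **Time-Periodic Vorticity (Theorem 7.1).** On a non-bipartite 2-connected graph other than a cycle, one periodic protocol of strength $\gamma$ gives worst-case variance $O(\gamma^{-2})$ for all conductances. As in [6], large $\gamma$ lies outside the Markov-admissible polytope.

For the exceptional bipartite graphs we do not identify the proper subalgebras. For the hyperelliptic ones we also do not list all exceptional measures.

The closest earlier work is that of Pavlov, Mullen, Tong, Kanso, Marsden and Desbrun [13]. They model volume-preserving diffeomorphisms by the rotations of $L^2(\pi)$ that fix the constants, restrict velocities to the operators in (1), and observe that this constraint is non-holonomic. Theorem 6.1 says which group the constraint generates, a question we have not found treated in the literature. Lie algebras with generators attached to individual edges are studied in [11, 16], but Kirchhoff's law forbids such generators here. The form of our answer parallels Wilson's theorem on sliding puzzles [17], whose exceptions are the cycles and $\Theta(2,3,3)$. The proofs are different.

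## 2. Circulations as Rotations, and Rigid Subspaces

Throughout, $G$ is 2-connected. Rescaling $\pi$ does not change $\mathfrak g$, so we may treat the $\pi_v$ as free positive parameters. A vertex $v$ also denotes the function $\mathbf 1_v/\pi_v$. Thus $\langle v,f\rangle=f(v)$, distinct vertices are orthogonal, and $|v|^2=m_v:=1/\pi_v$.

Put $(a\wedge b)f=\langle b,f\rangle a-\langle a,f\rangle b$. For an oriented path or cycle $Q$, let $A_Q$ be the sum of $v\wedge u$ over its arcs $u\to v$. The operators $A_C$ of the cycles span $D_\pi^{-1}\mathcal Z_1(G)$.

The *classes* of a 2-connected subgraph $H$ are its two color classes if it is bipartite, and the single set $V(H)$ otherwise. Let $W_H$ be the span of the differences of vertices in a common class, so that $W_G=W$. An *ear* of $H$ is a path with two distinct ends in $H$ and no other vertex or edge in $H$. Recall that $G$ can be built from $H$ by adding ears.

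Fix a cycle $C=(v_j)_{j\in\mathbb Z/\ell}$, and write $A=A_C$, $m_j=m_{v_j}$ and $d_j=v_{j+1}-v_{j-1}$. Then

$$Av_j=m_jd_j,\qquad Ad_j=m_{j+1}d_{j+1}-m_{j-1}d_{j-1}. \tag{2}$$

The $d_j$ span $W_C=\operatorname{im}A$. Their only relations are that their sum over each class vanishes. Let $\bar v$ be the orthogonal projection of $v$ onto $W_C$.

For $I\subseteq V(C)$, let $F(I)=\operatorname{span}\{d_j:v_j\in I\}$, and let $W_C[I]$ be the space of elements of $W_C$ supported on $I$. If $I$ is an interval, let $I^+$ be the interval with one more vertex at each end. By (2),

$$F(I)+AF(I)=F(I^+)\qquad(2\le|I|\le\ell-2). \tag{3}$$

So $d_0,d_1$ generate $W_C$ under $A$, and so do $\bar v_0,\bar v_1$.

A *mode* of $C$ is a complex eigenfunction of $A$ with non-zero eigenvalue $-i\lambda$. Writing its value at $v_j$ as $i^jy_j$ gives

$$y_{j+1}+y_{j-1}=\lambda\pi_{v_j}y_j,\qquad y_{j+\ell}=i^{-\ell}y_j. \tag{4}$$

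Taking orthogonal complements shows that the vectors $\bar v$, $v\in Z$, generate $W_C$ under $A$ if and only if no mode vanishes on $Z$.

Let $\mathcal K$ be the commutant of $\mathfrak g$ in $\operatorname{End}W$. It is closed under adjoints. Call a subspace *rigid* if it is $\mathcal K$-invariant, and a vector rigid if its span is. Rigidity is preserved by sums, intersections, orthogonal complements, projections onto rigid subspaces, and images and preimages under elements of $\mathfrak g$. In particular every $W_C$ is rigid. Each $\Phi\in\mathcal K$ has the same eigenvalue on two non-orthogonal rigid vectors.

The complement of $W_C[I]$ in $W_C$ is spanned by the $\bar v$ with $v\notin I$. Applying $A$, which is invertible on $W_C$, we obtain

$$W_C[I]\text{ is rigid}\iff F(C\setminus I)\text{ is rigid}. \tag{5}$$

**Lemma 2.1** (Propagation of rigidity)**.** *Let $C$ be a cycle of $G$.*

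(a) *If $|C|\ne4$ and $\Phi\in\mathcal K$ is scalar on $W_C$, then $\Phi$ is scalar.*

(b) *Let a cycle $C'$ meet $C$ exactly in a path $Q$. If $|C'|\equiv|C|\pmod2$, then $W_C[Q]$ is rigid. If every class of $C'$ has a vertex off $C$, then $F(Q)$ is rigid.*

*Proof. Proof of (a).* We may assume $\Phi W_C=0$. Then $N=\operatorname{im}\Phi^*$ is $\mathfrak g$-invariant and orthogonal to $W_C$. Suppose $N\perp W_H$ for a 2-connected $H\supseteq C$. Add an ear, and close it to a cycle $C'$ by a shortest path $Q$ in $H$.

Every class of $H$ has a vertex off $Q$. Indeed, $Q$ is induced, so it does not span $H$. If it contained a color class, every vertex off $Q$ would have exactly two neighbors, two steps apart on $Q$. All cycles of $H$ would then have length four.

Let $f\in N$ and $k\ge1$. The function $A_{C'}^kf$ is constant on the classes of $H$ and vanishes off $C'$, so it vanishes on $H$. In particular it vanishes at two adjacent vertices of $C'$. These vertices generate $W_{C'}$, so $A_{C'}f=0$. Hence $N$ is orthogonal to $W_H+W_{C'}=W_{H\cup C'}$. By induction, $N=0$.

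*Proof of (b).* In the first case $W_C[Q]=W_C\cap W_{C'}$. In the second, the projection of $W_{C'}$ onto $W_C$ is spanned by the $\bar v$ with $v\in Q$, and $A$ maps this space onto $F(Q)$. □

## 3. The Commutant: Hyperelliptic Graphs and Necklaces

We first decide when a non-scalar operator commutes with all circulations.

**Theorem 3.1** (Symmetries of the circulation space)**.** *Suppose $G$ is not a cycle.*

(a) *If $G$ is non-bipartite, then $\mathcal K=\mathbb R$.*

(b) *If $G$ is bipartite and is neither hyperelliptic nor a necklace, then $\mathcal K=\mathbb R$.*

(c) *Let $G$ be a necklace on $(C,Z)$. If a mode of $C$ vanishes on $Z$, then $\mathcal K\ne\mathbb R$. If no mode does and $G$ is not hyperelliptic, then $\mathcal K=\mathbb R$. Such a mode exists for some $\pi$ if and only if $G$ is resonant.*

(d) *Let $G$ be bipartite and not $K_{2,k}$. Then $\mathcal K=\mathbb R$ for a dense set of $\pi$. If $G$ is hyperelliptic and $\pi$ is invariant under its involution, then $\mathcal K\neq\mathbb R$.*

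An ear $P$ of a cycle $C$ determines a reflection $R_P$ of $C$, namely the one exchanging the ends of $P$. Ears with interlacing ends determine different reflections. We call $P$ a *twin ear* if it has length two and its ends are two steps apart on $C$.

A reflection of an even cycle has two antipodal *poles*, which are both vertices or both edges. We call the reflection *rigid* if $F(I)$ is rigid for every interval $I$ centered at a pole.

**Lemma 3.2** (Rigid reflections)**.** *Let $G$ be bipartite, and let $C$ be a cycle of length $\ell\ge6$.*

(a) *If a twin ear joins $v_{j-1}$ to $v_{j+1}$, then $d_j$ is rigid. For every other ear $P$, the reflection $R_P$ is rigid.*

(b) *If $F(\{v_0,v_1\})$ and some $d_j$ are rigid, then $\mathcal K=\mathbb R$.*

(c) *If $\mathcal K\ne\mathbb R$ and $C$ has a non-twin ear, then all ears of $C$ determine the same reflection.*

*Proof.* For an interval with $1\le|I|\le\ell-3$ we have $F(I)=W_C[I^+]$. By (5), $F(I)$ is rigid exactly when $F(I^*)$ is, where $I^*=C\setminus I^+$ is centered at the opposite pole. It follows that

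$$F(I)\text{ rigid and }2\le|I|\le\ell-4\ \Longrightarrow\ \text{the reflection preserving }I\text{ is rigid}. \tag{6}$$

Indeed, (3) gives all intervals larger than $I$ or $I^*$ with the same centers, and the operation $*$ then gives all smaller ones.

*Proof of (a).* Let $Q$ be a shortest arc of $C$ between the ends of $P$. By Lemma 2.1(b), $W_C[Q]=F(\operatorname{int}Q)$ is rigid. This settles twin ears. By (6), it also settles the case where $Q$ has length at least three.

In the remaining case $Q$ has length at most two and $P$ has length at least three, so $F(Q)$ is rigid by Lemma 2.1(b). Now (6) applies unless $\ell=6$ and $Q$ has three vertices. In that case $\operatorname{int}Q$, $Q$ and their images under $*$ are all the symmetric intervals with $F(I)\ne W_C$.

*Proof of (b).* Since $d_0,d_1$ generate $W_C$, some $A^kd_j$ has non-zero projection onto their span. This vector is supported on one color class, whereas $d_0$ and $d_1$ are supported on different classes. So the projection is a multiple of $d_0$ or of $d_1$. As $d_0\perp d_1$, both are rigid. Moreover,

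$$\langle Ad_0,d_1\rangle=m_1|d_1|^2+m_{-1}m_0>0.$$

Each $\Phi\in\mathcal K$ therefore has the same eigenvalue on $d_0$ and $d_1$, and is scalar on $W_C$. Apply Lemma 2.1(a).

*Proof of (c).* Let $R$ be the rigid reflection of a non-twin ear. We claim that $d_j$ can be rigid only if $R$ fixes $v_j$. If the poles of $R$ are edges, this follows from (b). Otherwise let $v_0$ be the pole nearest to $v_j$, and suppose $1\le j\le\ell/4$. The space

$$F([1-j,j])=F([1-j,j-1])+\mathbb Rd_j$$

is rigid, and $2\le2j\le\ell-4$. By (6), $F(\{v_0,v_1\})$ is rigid, contradicting (b).

The claim shows that twin ears determine $R$, and that any rigid reflection with vertex poles equals $R$. Exchanging roles, it remains to exclude two different rigid reflections with edge poles. Take these poles to be $v_0v_1$ and $v_jv_{j+1}$, with $1\le j\le\ell/4$. Then $W_C[[-1,2]]\cap W_C[[0,2j+1]]=\mathbb Rd_1$ is rigid, again contradicting (b). □

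**Lemma 3.3.** *If $G$ is not hyperelliptic, then some cycle has two internally disjoint ears that determine different reflections.*

*Proof.* A hyperelliptic involution reverses the three branch paths of every theta subgraph. It therefore acts on a cycle as $R_P$, for each ear $P$ of that cycle.

Build $G$ from a theta subgraph by adding ears. Consider a step from a hyperelliptic $H$, with involution $R$, to a non-hyperelliptic $H\cup P'$. Suppose $R$ exchanges the ends of $P'$, and let $Q$ be a path in $H$ closing $P'$ to a cycle. The chain $Q+RQ$ is an $R$-invariant circulation on $H$, hence zero. Extending $R$ by reversing $P'$ then gives an involution acting as $-1$ on all circulations, a contradiction.

So $R$ does not exchange the ends of $P'$. Take a cycle of $H$ through both ends and an ear $P\subseteq H$ of that cycle. Then $R_P\ne R_{P'}$. □

*Proof of Theorem 3.1. Proof of (a).* An odd cycle and one of its ears form a theta graph with exactly two odd cycles, $C=P_1\cup P_3$ and $C'=P_2\cup P_3$. Let $\ell_i$ be the length of $P_i$, with $\ell_1\ge\ell_2$, so that $\ell_1\ge2$. By Lemma 2.1(b) and (5), $F(\operatorname{int}P_1)$ is rigid. If $\ell_3=1$, then $\ell_2\ge2$ and $F(P_3)$ is rigid as well.

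For an interval with $3\le|I|\le\ell-3$, formula (2) shows that $\{z\in F(I):Az\in F(I)\}$ is the space $F$ of the interval obtained by deleting both ends of $I$. We thus reach one of two cases.

*Case 1: $d_0$ is rigid.* Then $\bar v_0$ is rigid. A solution of the recurrence in (4) with $y_0=0$ is a multiple of a real sequence, and cannot satisfy $y_{j+\ell}=\pm iy_j$ unless it is zero. So no mode vanishes at $v_0$, and $\bar v_0$ generates $W_C$.

*Case 2: $\ell\ge5$ and $F(\{v_0,v_1\})$ is rigid.* Then $M=\operatorname{span}(\bar v_0,\bar v_1)$ is rigid, and $\mathcal K$ commutes with the compressions of $A$ and $A^2$ to $M$. The first is skew and non-zero, since $\langle A\bar v_0,\bar v_1\rangle=m_0m_1$. The second is symmetric. It is non-scalar, since $A\bar v_0\ne0$ and

$$\langle A\bar v_0,A\bar v_1\rangle=0,\qquad\langle\bar v_0,\bar v_1\rangle=-1/\pi(C)\ne0. \tag{7}$$

So $\mathcal K$ is scalar on $M$, which generates $W_C$.

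In both cases Lemma 2.1(a) finishes the proof.

*Proof of (b).* Assume that $G$ is not hyperelliptic and $\mathcal K\ne\mathbb R$. We show that $G$ is a necklace.

No cycle has disjoint ears $P$ from $v_0$ to $v_2$ and $P'$ from $v_1$ to $v_3$. Otherwise, rerouting it along $v_0Pv_2v_1P'v_3$ would give a cycle of length at least six with interlacing chords $v_0v_1$ and $v_2v_3$, contrary to Lemma 3.2(c).

Take $C,P,P'$ from Lemma 3.3. If $|C|=4$, the preceding paragraph lets us assume that $P$ joins $v_0$ to $v_1$. Replace the edge $v_0v_1$ of $C$ by $P$. On the new cycle, the chord $v_0v_1$ and the ear $P'$ determine different reflections, contrary to Lemma 3.2(c). So $|C|\ge6$, and by the same lemma all ears of $C$ are twin ears.

Every edge outside $C$ lies on an ear of $C$. Hence each vertex $x$ off $C$ has all its neighbors on $C$, pairwise two steps apart. If it had three, we could label $C$ as a hexagon with $x$ adjacent to $v_0,v_2,v_4$. The cycle $(v_0,\dots,v_4,x)$, with chord $xv_2$ and ear $v_4v_5v_0$, would then violate Lemma 3.2(c). So each such $x$ duplicates a vertex of $C$. Duplicated vertices are non-adjacent by the second paragraph, so $G$ is a necklace.

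*Proof of (c).* The circulations are spanned by $A=A_C$ and the operators $(v_{j+1}-v_{j-1})\wedge(v_j-x)$, where $x$ duplicates $v_j\in Z$. A mode vanishing at $v_j$ takes equal values at $v_{j\pm1}$. So a mode vanishing on $Z$ is annihilated by all the latter operators. Its real and imaginary parts span a proper invariant subspace of $W$, and $\mathcal K\ne\mathbb R$.

Suppose that no mode vanishes on $Z$ and $G$ is not hyperelliptic. Then $Z$ is not contained in an antipodal pair. By Lemma 3.2(a), each $\bar c$ with $c\in Z$ is rigid. If $c,c'\in Z$ are at distance $k<\ell/2$, then $\langle A^k\bar c,\bar c'\rangle\ne0$. So each $\Phi\in\mathcal K$ has one eigenvalue on all the $\bar c$. These generate $W_C$, and $\Phi$ is scalar by Lemma 2.1(a).

For the last assertion, we may take $\lambda>0$ and $y$ real in (4). A suitable $\pi$ exists if and only if there is a non-zero real sequence $y$ such that:

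- $y$ vanishes on $Z$, and $y_{j+\ell}=(-1)^{\ell/2}y_j$;
- $y_{j+1}+y_{j-1}$ has the same sign ($+$, $-$ or $0$) as $y_j$, for all $j$.

In such a sequence the zeros are isolated. The maximal runs of one strict sign have length at least two and alternate in sign. So all gaps are at least $3$, and a gap of $3$ or $4$ contains exactly one run. If all gaps are at most $4$, then $|Z|\equiv\ell/2\pmod2$.

Conversely, on a resonant necklace, fill successive gaps with the constants $1$ and $-1$ alternately. If the parity is wrong, fill one gap of length at least $5$ with $\pm(1,\dots,1,\frac12,-\frac12,-1)$ instead, and continue to change sign across each vertex of $Z$.

*Proof of (d).* As $G\ne K_{2,k}$, it has a cycle $C$ of length $\ell\ge6$, and this cycle has an ear. By Lemma 3.2(a) we may assume that $d_0$ or $F(\{v_0,v_1\})$ is rigid.

In the first case it suffices that no mode vanish at $v_0$. Normalized by $y_1=1$, such a mode has $y_{\ell-1}=\pm1$ and $\lambda\pi_{v_{\ell-1}}y_{\ell-1}=y_{\ell-2}$. Here $y_{\ell-2}$ and $y_{\ell-1}$ are non-constant polynomials in $\lambda$ that do not involve $\pi_{v_{\ell-1}}$. With the other weights fixed, only finitely many values of $\pi_{v_{\ell-1}}$ are therefore excluded.

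In the second case, the compression of $-A^2$ to $\operatorname{span}(\bar v_0,\bar v_1)$ is diagonal, with entries $|A\bar v_j|^2/|\bar v_j|^2$ for $j=0,1$. As $m_{-1}\to\infty$, the first entry diverges and the second stays bounded. These rational functions thus differ on a dense set. There $d_0$ is rigid, and Lemma 3.2(b) applies.

Finally, let $\pi$ be invariant under a hyperelliptic involution $R$. Let $\epsilon$ be multiplication by $+1$ on one color class and $-1$ on the other. Both $R$ and $\epsilon$ anticommute with every $A_C$, so $\epsilon R\in\mathcal K$. If $R$ exchanges the colors, then $(\epsilon R)^2=-1$. If it preserves them and $\epsilon R$ is scalar, then $R(x-y)=y-x$ for all $x,y$ in one class. That class then has two vertices, so $G=K_{2,k}$. □

## 4. Commutators of Rank Four

To pass from the commutant to the algebra, we use that two long cycles can have a commutator of small rank.

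Consider a theta subgraph with branch paths $P_1,P_2,P_3$ from $s$ to $t$. Let $a_i$ and $b_i$ be the neighbors of $s$ and $t$ on $P_i$, and write $A_i=A_{P_i}$. Skew operators satisfy $[A,B]=-\sum_v m_v^{-1}Av\wedge Bv$. For $[A_i,A_j]$ with $i\ne j$, only $s$ and $t$ contribute. Therefore

$$\begin{gathered}[A_2-A_3,\,A_1-A_3]=\xi+\eta,\\ \xi=m_s(a_1-a_3)\wedge(a_2-a_3),\qquad\eta=m_t(b_1-b_3)\wedge(b_2-b_3).\end{gathered} \tag{8}$$

The pairing $\langle\sum x_ia_i,\sum y_ib_i\rangle=\sum_{\ell_i=2}m_{a_i}x_iy_i$ is positive semidefinite. So $\langle\xi,\eta\rangle\ge0$, and $\xi+\eta$ is a non-zero element of $\mathfrak g$ of rank at most four. The planes of $\xi$ and $\eta$ are orthogonal exactly when no branch path has length two.

A skew operator of rank four is *isoclinic* if its square is scalar on its image. Equivalently, it is self-dual for one orientation of its image.

**Theorem 4.1** (Reduction to small graphs)**.** *Suppose $G$ is not a cycle, $\mathcal K=\mathbb R$, and $\mathfrak g\ne\mathfrak{so}(W)$.*

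(a) *We have $\dim W\le8$, every element of $\mathfrak g$ of rank four is isoclinic, and $G$ has girth at least six. In every theta subgraph, $|\xi|=|\eta|$ and no branch path has length two.*

(b) *The graph $G$ is $\Theta(3,3,4)$, or is bipartite and hyperelliptic.*

The next lemma belongs to a classical family of results on linear groups with elements of small rank; see [10, Chapter 1] and [7]. We prove the version we need, using the standard tables of roots and weights [5].

**Lemma 4.2.** *Let $\mathfrak h\subsetneq\mathfrak{so}(W)$ have commutant $\mathbb R$ and contain a non-zero element of rank at most four. Then $(\mathfrak h,W)$ is one of:*

(i) *$\mathfrak h'\oplus\mathfrak{sp}(1)$ on $\mathbb H^k$, where $\mathfrak h'\subseteq\mathfrak{sp}(k)$ and $k\ge2$;*

(ii) *$\mathfrak{so}(3)$ on $\mathbb R^5$;*

(iii) *$\mathfrak g_2$ on $\mathbb R^7$, the adjoint $\mathfrak{su}(3)$ on $\mathbb R^8$, or $\mathfrak{spin}(7)$ on $\mathbb R^8$.*

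*No element of $\mathfrak h$ has rank two. In (i) and (iii), elements of rank four are isoclinic. In (i) with $k\ge3$, they lie in $\mathfrak h'$.*

*Proof.* The module $W_{\mathbb C}$ is irreducible and $\mathfrak h$ is semisimple. Let $X$ be the given element.

Suppose $\mathfrak h$ is not simple. Write $W_{\mathbb C}=V_1\otimes V_2$ and $X=X_1\otimes1+1\otimes X_2$, with $X_1\ne0$. Both factors are self-dual. If $\dim V_1\ge3$, the symmetry of the spectrum of $X_1$ gives $\operatorname{rank}(X_1+c)\ge2$ for every scalar $c$. Hence $\operatorname{rank}X\ge2\dim V_2$.

So one factor has dimension two, and the other is symplectic of dimension $2k$. The case $k=1$ gives $\mathfrak{so}(4)$, so we are in (i). The eigenvalues of an element of $\mathfrak h$ are then $\pm i\alpha_j\pm ic$ for $1\le j\le k$. If $c=0$, each non-zero rotation speed occurs twice. If $c\ne0$, the rank is at least $2k$, with equality only when all $|\alpha_j|=|c|$. This gives the assertions about (i).

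Suppose $\mathfrak h$ is simple, of rank $r$. Some $r$ Weyl conjugates of $X$ form a basis of a Cartan subalgebra, and each non-zero weight is non-zero on one of them. So $W_{\mathbb C}$ has at most $4r$ non-zero weights, counted with multiplicity. For $r\le2$, the orthogonal irreducible modules meeting this bound have dimensions $3,5$ for $A_1$; $8$ for $A_2$; $5,10$ for $B_2$; and $7$ for $G_2$.

Let $r\ge3$. A non-zero Weyl orbit together with its negative has at least $2r$ elements. Equality holds only for multiples of the weight $\varepsilon_1$ of a natural module of type $B$, $C$ or $D$, allowing $A_3=D_3$ and triality. A module of highest weight $k\varepsilon_1$, $k\ge2$, also has the weight $(k-1)\varepsilon_1+\varepsilon_2$, whose orbit has more than $2r$ elements.

Hence the non-zero weights form a single orbit, and the highest weight is minuscule or the highest short root. The orthogonal modules of this kind meeting the bound are the natural modules of orthogonal algebras (up to triality), the spin modules of $B_3$ and $B_4$, the adjoint module of $A_3$, and the short-root module of $C_3$.

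Natural modules of orthogonal algebras give $\mathfrak h=\mathfrak{so}(W)$. A non-zero element has rank at least six on the adjoint modules of $B_2$ and $A_3$ and on the short-root module of $C_3$. It has rank at least eight on the spin module of $B_4$. This leaves (ii) and (iii). In (ii) the two rotation speeds have ratio $2:1$. In (iii) a signed sum of the rotation speeds vanishes. The remaining assertions follow. □

*Proof of Theorem 4.1. Proof of (a).* By (8), Lemma 4.2 applies to $\mathfrak g$. Cycles of length three or four have rank two, so the girth is at least five.

A theta graph of girth $g$ has at least $3g/2$ edges. Thus $n\ge7$, and $n\ge8$ if $G$ is bipartite. Hence $\dim W\ge6$, which excludes (ii).

Suppose (i) holds with $k\ge3$, and let $\psi:\mathfrak g\to\mathfrak{sp}(1)$ be the projection. It annihilates every commutator (8). Commuting elements of $\mathfrak{sp}(1)$ are proportional, so $\psi$ has rank at most one on the circulations of each theta subgraph.

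Choose a cycle $C$ with $\psi(A_C)\ne0$, and build $G$ from $C$ by adding ears. By Menger's theorem, each new ear extends within the current graph to an ear of $C$. It therefore lies on a cycle whose image is in $\mathbb R\psi(A_C)$. These cycles and $C$ span all circulations, so $\psi(\mathfrak g)$ is one-dimensional. This contradicts the surjectivity of $\psi$.

So $\dim W\le8$, and elements of rank four are isoclinic. By (7), a 5-cycle is not isoclinic, so the girth is at least six.

Finally, orient the image of $\xi+\eta$ so that its anti-self-dual part vanishes: $\xi^-+\eta^-=0$. Decomposable bivectors satisfy $|\xi^+|=|\xi^-|$ and $|\eta^+|=|\eta^-|$. Thus $|\xi|=|\eta|$, and

$$0\le\langle\xi,\eta\rangle=\langle\xi^+,\eta^+\rangle-|\xi^-|^2\le0.$$

Equality forces $\eta=*\xi$. The two planes are orthogonal, so no branch path has length two.

*Proof of (b).* A 2-connected graph of cycle rank three is planar with four faces. At girth six or more it has at least twelve edges and ten vertices, with equality only if all faces are hexagons.

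If $G$ is non-bipartite, then $n\le9$, so $G$ is a theta graph with at most ten edges. Those of girth at least six are $\Theta(3,3,3)$, $\Theta(2,4,4)$ and $\Theta(3,3,4)$. Only the last is non-bipartite.

Suppose $G$ is bipartite and not hyperelliptic. Then $n\le10$, so the subgraph $C\cup P\cup P'$ of Lemma 3.3 has twelve edges and four hexagonal faces in any plane drawing.

If the ends of the ears do not interlace, draw both inside $C$. They cut off two edge-disjoint faces, which must contain all twelve edges. The ears then have the same ends, a contradiction.

If the ends interlace, the subgraph is a subdivision of $K_4$ whose four triangles have length six. Opposite subdivided edges then have equal lengths. By the girth condition, the three lengths are $2,2,2$ or $1,2,3$. Deleting an edge opposite to one of length two leaves a theta graph with a branch path of length two, contrary to (a). □

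## 5. The Spin(7) Exception

The remaining non-bipartite graph really is exceptional. Label the branch paths of $\Theta(3,3,4)$ as

$$(s,a_1,b_1,t),\qquad(s,a_2,b_2,t),\qquad(s,a_3,c,b_3,t).$$

**Theorem 5.1** (Exact Spin(7) locus)**.** *On $\Theta(3,3,4)$, the algebra $\mathfrak g$ is $\mathfrak{spin}(7)$ in its spin representation if there are distinct $p,q>0$ with*

$$\begin{gathered}\frac{\pi_{a_1}}{\pi_t}=\frac{\pi_{b_2}}{\pi_s}=p,\qquad\frac{\pi_{a_2}}{\pi_t}=\frac{\pi_{b_1}}{\pi_s}=q,\\ \frac{\pi_{a_3}}{\pi_t}=\frac{\pi_{b_3}}{\pi_s}=\frac{4pq}{(p-q)^2},\qquad\frac{\pi_c}{\pi_s+\pi_t}=\frac{(p-q)^2}{4}.\end{gathered} \tag{9}$$

*For every other $\pi$, it is $\mathfrak{so}(8)$.*

We use the following standard description [8]. Let $\omega$ be an orthogonal complex structure on $\mathbb R^8$. A unit complex volume form $\Omega$ defines an antilinear Hodge involution $*_\Omega$ on $\Lambda^{2,0}$, and

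$$\mathfrak{su}(4)\oplus\{\operatorname{Re}\alpha:\alpha\in\Lambda^{2,0},\ *_\Omega\alpha=\alpha\} \tag{10}$$

is a copy of $\mathfrak{spin}(7)$ in its spin representation. The group $\mathrm{Spin}(7)$ is transitive on orthonormal pairs, with stabilizer $SU(3)$. So, given an orthonormal pair, every such copy has the form (10) with that pair spanning a complex line.

*Proof. Step 1: proportional weights.* Let $H=A_1-A_2$ be the operator of the hexagon, let $U$ be its image, and let bars denote projection onto $U$. Suppose $\mathfrak g\ne\mathfrak{so}(8)$. By Theorems 3.1(a) and 4.1(a), $H$ is isoclinic. Now

$$H^2s\propto m_{a_1}(b_1-s)+m_{a_2}(b_2-s),\qquad\bar s\propto\pi_{b_1}(b_1-s)+\pi_{b_2}(b_2-s).$$

These vectors must be proportional, so $m_{a_1}m_{b_1}=m_{a_2}m_{b_2}$. The same argument at the other vertices shows that opposite edges of the hexagon have equal products of weights. The condition $|\xi|=|\eta|$ then reads $m_sm_{a_3}=m_tm_{b_3}$. With $\sigma=m_s$ and $\tau=m_t$, we obtain

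$$(m_{a_1},m_{a_2},m_{a_3})=\tau(r_1,r_2,r_3),\qquad(m_{b_2},m_{b_1},m_{b_3})=\sigma(r_1,r_2,r_3) \tag{11}$$

for some $r_i>0$. Since (9) also implies (11), we assume (11) from now on.

*Step 2: normal form.* Put

$$\kappa=\sqrt{\sigma\tau},\quad\rho=r_1+r_2,\quad\mu=\frac{r_1r_2}{\rho},\quad\nu=\sqrt{1+\mu},\quad h=\frac{\mu}{1+\mu},\quad k=\frac{h}{r_3+h},\quad\theta=h(1-k).$$

The vectors $\hat s=s-\bar s$ and $\hat t=t-\bar t$ have squared norms $\sigma h$ and $\tau h$. The five vectors $\hat s,\hat t,a_3,b_3,c$ are orthogonal to each other and to $U$. Set $x=a_3-\hat t$ and $y=\hat s-b_3$, and normalize

$$\bar s,\quad\bar t,\quad a_1-a_2,\quad b_2-b_1,\quad x,\quad y$$

to obtain orthonormal vectors $e_1,\dots,e_6$. Write $e_{ij}=e_i\wedge e_j$, taken to have norm one.

For $i=1,2$ we have $A_i=(a_i-t)\wedge(s-b_i)+t\wedge s$, where

$$\begin{aligned}a_1-t&=\sqrt\tau\,(r_1e_3/\sqrt\rho-\nu e_2),& s-b_1&=\sqrt\sigma\,(\nu e_1+r_2e_4/\sqrt\rho),\\ a_2-t&=\sqrt\tau\,(-r_2e_3/\sqrt\rho-\nu e_2),& s-b_2&=\sqrt\sigma\,(\nu e_1-r_1e_4/\sqrt\rho).\end{aligned}$$

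Hence $H=\kappa\nu\sqrt\rho\,(e_{31}+e_{42})$. As second generator take $Y=A_3-\frac12(A_1+A_2)$. With $u=c-\hat s$ and $v=c-\hat t$, expansion gives

$$A_3+s\wedge t=\bar s\wedge\bar t+(x\wedge\bar s+y\wedge\bar t)+(u\wedge x+v\wedge y-u\wedge v).$$

The vectors $u'=u+ky$ and $v'=v-kx$ are orthogonal to $e_1,\dots,e_6$, and

$$|u'|^2=m_c+\sigma\theta,\qquad|v'|^2=m_c+\tau\theta,\qquad\langle u',v'\rangle=m_c.$$

Complete the orthonormal basis of $W$ so that $u'\wedge v'=\Delta e_{78}$ with $\Delta>0$. Then $\Delta^2=m_c(\sigma+\tau)\theta+\kappa^2\theta^2$. Splitting $Y$ along $U\oplus U^\perp$ gives $Y=Y_U+Y_{\rm mix}+Y_\perp$, where

$$\begin{aligned}Y_U&=\kappa\Big[(\mu+h)e_{21}+\mu e_{43}-\frac{\nu(r_1-r_2)}{2\sqrt\rho}(e_{31}-e_{42})\Big],\\ Y_{\rm mix}&=\kappa\nu^{-1}\sqrt{r_3+h}\,(e_{51}+e_{62}),\\ Y_\perp&=-\kappa(h+\theta)e_{65}+\Delta e_{87}+(1-k)(u'\wedge x+v'\wedge y).\end{aligned} \tag{12}$$

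*Step 3: a copy of $\mathfrak{su}(3)$.* The operator $\operatorname{ad}(e_{31}+e_{42})^2$ preserves $\mathfrak g$ and has eigenvalues $0,-1,-4$. The components of $Y$ for the last two eigenvalues are $Y_{\rm mix}$ and $\frac12\kappa h(e_{21}-e_{43})$. So $\mathfrak g$ contains

$$e_{31}+e_{42},\qquad e_{51}+e_{62},\qquad e_{21}-e_{43}.$$

These generate the $\mathfrak{su}(3)$ of the complex structure $e_{21}+e_{43}+e_{65}$, which annihilates $e_7$ and $e_8$.

This subalgebra is reducible on $W$, so $\mathfrak g$ is not the adjoint $\mathfrak{su}(3)$. Also, $\mathfrak{su}(3)$ does not embed in $\mathfrak{sp}(2)\oplus\mathfrak{sp}(1)$. By Lemma 4.2, $\mathfrak g$ is $\mathfrak{so}(8)$ or $\mathfrak{spin}(7)$.

*Step 4: the two remaining equations.* If a copy of $\mathfrak{spin}(7)$ contains this $\mathfrak{su}(3)$, the latter is its annihilator of $e_7,e_8$. The copy therefore has the form (10) for one of

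$$\omega_\pm=e_{21}+e_{43}+e_{65}\pm e_{87}.$$

Each algebra of that form contains $H$ and $Y_{\rm mix}$. The involution $*_\Omega$ exchanges $\Lambda^{2,0}U$ and $\Lambda^{2,0}U^\perp$ isometrically, with a phase that can be chosen freely through $\Omega$. So $Y$ lies in one of these algebras exactly when $Y\perp\omega_\pm$ and the antilinear parts of $Y_U$ and $Y_\perp$ have equal norms.

By (12), $\langle Y,\omega_\pm\rangle=\kappa(2\mu-\theta)\pm\Delta$. Since $\theta<\mu$, the first condition selects $\omega_-$ and says

$$\Delta=\kappa(2\mu-\theta). \tag{13}$$

The antilinear part of $Y_U$ has squared norm $\kappa^2\nu^2(r_1-r_2)^2/(2\rho)$. For $Y_\perp$, consider the map $e_5\mapsto(1-k)|x|u'$, $e_6\mapsto(1-k)|y|v'$. Its antilinear part for $\omega_-$ is its orientation-preserving conformal part, whose squared norm is

$$\frac{(1-k)^2}{2}\Big(|x|^2|u'|^2+|y|^2|v'|^2+2|x||y|\Delta\Big)=\frac{r_3}{2h}(\Delta+\kappa\theta)^2.$$

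Under (13) this equals $2\kappa^2\nu^2\mu r_3$. The second condition thus becomes

$$r_3=\frac{(r_1-r_2)^2}{4r_1r_2}. \tag{14}$$

Since $1/\theta=1+1/\mu+1/r_3$, equation (13) is equivalent to $m_c(\pi_s+\pi_t)=4\mu^2(1+1/r_3)$. With $p=1/r_1$ and $q=1/r_2$, equations (11), (13) and (14) are exactly (9). □

*Remark 5.2* (An exact check). One solution of (9) is

$$(\pi_s,\pi_t;\ \pi_{a_1},\pi_{b_1};\ \pi_{a_2},\pi_{b_2};\ \pi_{a_3},\pi_c,\pi_{b_3})=\tfrac1{18}(1,1;\ 1,3;\ 3,1;\ 3,2,3).$$

Let $E_j$ be the elementary symmetric functions of the squared rotation speeds of an element of $\mathfrak{so}(8)$. A signed sum of the speeds vanishes, as it must in $\mathfrak{spin}(7)$, exactly when $(E_1^2-4E_2)^2=64E_4$. Counting weighted matchings gives, after a common rescaling, $(E_1,E_2,E_4)=(16,64,0)$ for $A_1-A_3$ and $(44,580,2304)$ for $A_1+A_2-2A_3$. Both satisfy the identity.

## 6. The Classification

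We can now answer the first question.

**Theorem 6.1** (Graphs whose circulations generate all rotations)**.** *Let $G$ be a finite simple 2-connected graph.*

(a) *The equality $\mathfrak g(G,\pi)=\mathfrak{so}(W)$ holds for every $\pi$ if and only if $G$ is none of the following:*

- *a cycle of length at least five;*
- *a bipartite hyperelliptic graph other than $K_{2,k}$;*
- *a resonant necklace;*
- *$\Theta(3,3,4)$.*

(b) *If $G$ is not a cycle, the equality holds for all $\pi$ outside a proper algebraic subset.*

(c) *If $G$ contains a subdivision of $K_4$, the equality holds for every $\pi$.*

*Proof. Proof of (a).* A cycle has $\dim\mathfrak g=1$, which equals $\dim\mathfrak{so}(W)$ only for lengths three and four. For $\dim W\ge3$ the algebra $\mathfrak{so}(W)$ has scalar commutant. So Theorem 3.1(c), (d) and Theorem 5.1 supply an exceptional $\pi$ for each of the other listed graphs.

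On $K_{2,k}$, with two-vertex class $\{s,t\}$, the circulations give all operators $(s-t)\wedge x$ with $x\in W$. These generate $\mathfrak{so}(W)$. Every remaining unlisted graph has $\mathcal K=\mathbb R$ by Theorem 3.1(a)–(c), and Theorem 4.1(b) gives $\mathfrak g=\mathfrak{so}(W)$.

*Proof of (b).* In the vertex basis, $W$ does not depend on $\pi$, and iterated brackets are polynomial in the $m_v$. The exceptional measures therefore form an algebraic set, and it suffices to find one measure outside it.

We may assume $G\ne K_{2,k}$. Then $\mathcal K=\mathbb R$ on a dense set of measures, by Theorem 3.1(a) and (d). For a fixed theta subgraph, $|\xi|^2$ has degree two in $m_s$, while $|\eta|^2$ has degree at most one. So some $\pi$ has $\mathcal K=\mathbb R$ and $|\xi|\ne|\eta|$. Apply Theorem 4.1(a).

*Proof of (c).* A subdivision of $K_4$ contains a cycle with two disjoint ears whose ends interlace, so $G$ is not hyperelliptic. Cycles, theta graphs and necklaces are series-parallel, so $G$ is none of them. □

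Part (c) covers all 3-connected graphs and all rectangular grids with both sides at least three. In contrast, the $2\times k$ ladder with uniform measure is exceptional for every $k\ge3$.

## 7. Time-Periodic Vorticity

Let $L$ be a $\pi$-reversible generator with positive conductances on the edges of $G$. Let $S$ be the restriction of $-L$ to the mean-zero functions $L^2_0(\pi)$, and put $\bar\lambda=\operatorname{tr}S/(n-1)$.

A *protocol* is a piecewise constant, 1-periodic map $t\mapsto A(t)\in D_\pi^{-1}\mathcal Z_1(G)$. Its propagator at strength $\gamma>0$ solves

$$\partial_tT(s,t)=T(s,t)\big(-S+\gamma A(\gamma t)\big),\qquad T(s,s)=1.$$

Define $\sigma^2(f)$ as twice the average, over one period in $s$, of $\int_s^\infty\langle f,T(s,t)f\rangle\,dt$. Let $V^*$ be its supremum over unit vectors $f\in L^2_0(\pi)$. For constant protocols these are the quantities of [6]. As on the unbounded ray considered there, large $\gamma$ produces negative rates, so the statements below concern this linear evolution.

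The averaging argument is the usual one from stabilization by rotation and dynamical decoupling [1, 15]. The trace bound appears for linear drifts in [12], and majorization criteria of the type in (b) are familiar from Hamiltonian simulation [3]. The preceding sections show that these methods remain available under the constraints of a graph.

**Theorem 7.1** (Collapse without factor-criticality)**.** *Let $G$ be 2-connected, non-bipartite and not a cycle.*

(a) *There is a protocol, depending only on $(G,\pi)$, for which $V^*\le2\|S\|\gamma^{-2}$ for all conductances. The exponential decay rate of $\|T(0,t)\|$ is $\bar\lambda-O(\gamma^{-1})$, and no protocol has rate greater than $\bar\lambda$.*

(b) *Exclude $\Theta(3,3,4)$ with the measures (9). Let $\mathcal P_t$ be the closure of the set of time-$t$ propagators of $-S+D_\pi^{-1}J(\cdot)$, over all piecewise constant circulations. An operator $K$ on $L^2_0(\pi)$ satisfies $e^{tK}\in\mathcal P_t$ for all $t>0$ if and only if the spectrum of $-\frac12(K+K^*)$ is majorized by that of $S$.*

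*Proof.* Here $W=L^2_0(\pi)$. By Theorems 5.1 and 6.1, the connected group $\Gamma$ with Lie algebra $\mathfrak g$ is $SO(W)$ or $\mathrm{Spin}(7)$. Each of its elements is a finite product of exponentials of operators in $D_\pi^{-1}\mathcal Z_1(G)$ [9].

*Proof of (a).* Let $\varrho$ be the representation of $\Gamma$ on the direct sum of $W$ and the traceless symmetric operators. It has no non-zero fixed vector, so its Haar average is zero. Hence zero is in the relative interior of the convex hull of $\varrho(\Gamma)$. Finitely many $\varrho(g_j)$ therefore generate $\operatorname{span}\varrho(\Gamma)$ as a convex cone.

Choose a piecewise constant control for which the solution of $\dot R=RA(t)$, $R(0)=1$, visits every $g_j$ and returns to $1$. By inserting pauses at the $g_j$ we can arrange $\int\varrho(R)\,dt=0$. After rescaling time,

$$R(1)=1,\qquad\int_0^1R\,dt=0,\qquad\int_0^1RSR^{-1}\,dt=\bar\lambda\cdot1.$$

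Passing to the rotating frame gives $T(0,1/\gamma)=(1-\bar\lambda/\gamma)\cdot1+O(\gamma^{-2})$, which yields the rate. The upper bound follows from $\det T(0,t)=e^{-t\operatorname{tr}S}$.

For the variance, let $(\cdot,\cdot)$ be the period-averaged inner product. The operator $\mathcal D=-\partial_s-\gamma A(\gamma s)$ is skew on periodic functions. The functions

$$v(s)=\int_s^\infty T(s,t)f\,dt,\qquad u(s)=-R(\gamma s)^{-1}\int_0^sR(\gamma t)f\,dt$$

are periodic, with $(\mathcal D+S)v=f=\mathcal Du$ and $|u(s)|\le|f|/\gamma$. Therefore

$$\tfrac12\sigma^2(f)=(f,v)=(v,Sv),\qquad(f,v)=-(u,\mathcal Dv)=(u,Sv).$$

By Cauchy–Schwarz, $(v,Sv)\le(u,Su)\le\|S\||f|^2\gamma^{-2}$.

*Proof of (b).* Short strong pulses show that $\mathcal P_t$ is stable under left and right multiplication by $\Gamma=SO(W)$. Also $\mathcal P_t\mathcal P_{t'}\subseteq\mathcal P_{t+t'}$. By the Lie product formula, $\mathcal P_t$ contains $e^{t(B-S')}$ for every skew $B$ and every $S'$ in the convex hull of the conjugates of $S$. That hull contains every symmetric operator whose spectrum is majorized by that of $S$.

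Conversely, every element of $\mathcal P_t$ has determinant $e^{-t\operatorname{tr}S}$. On $\Lambda^jW$ its norm is at most $e^{-t\Sigma_j}$, where $\Sigma_j$ is the sum of the $j$ smallest eigenvalues of $S$. Applying these facts to $e^{tK}$ and letting $t\to0$ gives the majorization inequalities. □

For example, part (a) applies to $K_4$ and the Petersen graph. No steady circulation collapses the variance on either, since both have even order [6, Theorem 4.2].

## 8. Open Questions

1. *Exceptional bipartite algebras:* Which measures on a bipartite hyperelliptic graph are exceptional, and which subalgebras occur? Invariant measures give $\mathfrak g\subseteq\mathfrak u((n-2)/2)$ when the involution exchanges the colors. When it preserves them, $\mathfrak g$ lies in a sum of two orthogonal algebras.
2. *The cost of a rotation:* When $\mathfrak g=\mathfrak{so}(W)$, how much total circulation is needed to reach an arbitrary rotation? A bound in terms of $(G,\pi)$ would make the protocol of Theorem 7.1 quantitative.
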